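# A Short Proof of the Risk Bound for Tapered Wavelet Series.

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We give an elementary proof of the bound of Antoniadis (1996) on the integrated mean squared error of the tapered coiflet estimator. The setting is regression on an equispaced dyadic grid of $[0,1]$, with uncorrelated errors of constant variance and a regression function that is Hölder of exponent $\delta>1/4$. The proof uses Taylor's formula, the Cauchy–Schwarz inequality and one geometric series. It needs neither the interpolation property of coiflets nor the wavelet description of Besov spaces, and it applies to boundary corrected, compactly supported orthonormal wavelets with at least $\delta$ vanishing moments. For $m$ observations, the rate $m^{-2\delta/(2\delta+1)}$ follows when the smoothing parameter has exactly this order and the coarse space has dimension $\mathcal O(m^{1/(2\delta+1)})$.

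Keywords and phrases: Nonparametric regression, linear wavelet shrinkage, coiflets, Tikhonov regularization, rates of convergence.

## 1. Introduction and summary.

Suppose that we observe
$$Y_k=g(x_k)+\epsilon_k,\qquad x_k=k/m,\qquad 0\le k<m=2^n, \tag{1.1}$$
where the errors are centered and uncorrelated, with common variance $\sigma^2$. The risk of an estimator $\hat g$ is $\mathbb E\|\hat g-g\|^2$. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1])$.

Building on the variational approach of DeVore and Lucier (1992), Antoniadis (1996) proposed to estimate $g$ by multiplying the empirical wavelet coefficients at each level $j\ge j_0$ by $(1+\lambda 2^{2\delta j})^{-1}$. According to the survey of Antoniadis (2007), the same method was found independently by Amato and Vuza (1997). The main result of the 1996 paper, its Theorem 3.1, concerns $g$ of Hölder smoothness $\delta>1/4$ and $r$-regular coiflets of order greater than $[\delta]+1$. It bounds the risk by
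$$o\big(2^{-2n\min(\delta,r)}\big)+\mathcal O\big(2^{-2n\delta}\big)+\mathcal O(\lambda)+\mathcal O\big(2^{j_0-n}\big)+\mathcal O\big(2^{-n}\lambda^{-1/(2\delta)}\big), \tag{1.2}$$
and deduces the rate $m^{-2\delta/(2\delta+1)}$ for $\delta>1/2$ and suitably chosen $\lambda$.

The original proof, which is the shortest earlier one known to us, imports three results:

- an approximation theorem for regular multiresolution analyses;
- the equivalence between Sobolev norms and weighted norms of wavelet coefficients;
- a lemma of Antoniadis (1994), by which the samples of $g$ give its normalized coiflet coefficients with error $\mathcal O(m^{-\delta})$.

Accurate passage from samples to coefficients is a subject in itself, especially near the endpoints. See Delyon and Juditsky (1997), Donoho and Johnstone (1999) and Johnstone and Silverman (2004, 2005).

Our proof uses none of these results, for two reasons. First, *the bound (1.2) already contains a term at least as large as $1/m$*, namely $2^{j_0-n}$. There is therefore nothing to gain from making the squared sampling error smaller than $1/m$. In the interior it suffices that the scaling function has integral one, and at the endpoints it suffices that $g$ is bounded. Second, we compute the smoothing bias for $g$ itself, and not for the function built from its samples. Only a bound at each separate level is then required, and Taylor's formula supplies it. Bias and variance turn out to be two instances of the same series.

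The individual tools are not new. The Taylor bound for wavelet coefficients is classical (Meyer (1990), Daubechies (1992)). So is the first order accuracy of samples used as scaling coefficients (Sweldens and Piessens (1994); see also Jansen (2015), Section 4.1). That the boundary affects only a fixed number of coefficients per level is a familiar remark, recalled in Section 2.1 of Antoniadis (2007). It is also known that a bound at each level, rather than a finite Sobolev norm, governs the bias of Tikhonov regularization (Hohage and Weidling (2017), Ermakov (2017)). Our contribution is to show that these elementary facts suffice for all of (1.2).

Section 2 fixes the basis and the function class. Section 3 defines the estimator and contains the whole proof. Section 4, which that proof does not use, treats some variants of the hypotheses.

## 2. Wavelets and smooth functions on $[0,1]$.

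Fix $\delta>0$. We work with functions $\phi_{j,k}$ and $\psi_{j,k}$, $j\ge j_0\ge 0$, $0\le k<2^j$, having the following properties for some constants $A\ge1$ and $B\ge0$.

**(W1)** The families $(\phi_{j,k})_k$ and $(\psi_{j,k})_k$ are orthonormal bases of mutually orthogonal spaces $V_j$ and $W_j$. Moreover $V_{j+1}=V_j\oplus W_j$, and $\bigcup_jV_j$ is dense in $L^2([0,1])$.

**(W2)** Both $\phi_{j,k}$ and $\psi_{j,k}$ vanish outside an interval $I_{j,k}\subset[0,1]$ that contains $k2^{-j}$ and has length at most $A2^{-j}$.

**(W3)** Each $\psi_{j,k}$ is orthogonal to the polynomials of degree less than $\delta$.

**(W4)** At each level, $\int_0^1\phi_{j,k}=2^{-j/2}$ for all but at most $B$ values of $k$.

These properties are built into the bases on the interval used by Antoniadis (1996), for which see Cohen, Daubechies and Vial (1993). Such a basis consists of the usual translates and dilates of a compactly supported pair $(\phi,\psi)$ with $\int\phi=1$, together with a fixed number of rescaled edge functions at each end. This gives (W2) and (W4). If $\psi$ has $N$ vanishing moments, the edge functions are chosen so that $V_j$ contains the polynomials of degree less than $N$. Hence (W3) holds when $N\ge\delta$, and in particular for coiflets of order greater than $[\delta]+1$. We write $P_j$ and $Q_j$ for the orthogonal projections onto $V_j$ and $W_j$.

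**Definition 2.1.** Write $\delta=q+\alpha$, with $q$ an integer and $0<\alpha\le1$. The Hölder ball $\mathcal F(\delta,M)$ consists of the $q$ times differentiable functions $g$ on $[0,1]$ such that $|g^{(i)}|\le M$ for $0\le i\le q$ and
$$|g^{(q)}(t)-g^{(q)}(x)|\le M|t-x|^\alpha\quad\text{for all }t,x.$$

Put $\gamma=\min(\delta,1)$. If $g\in\mathcal F(\delta,M)$ and $T_x$ is its Taylor polynomial of degree $q$ at $x$, then
$$|g(t)-T_x(t)|\le M|t-x|^\delta,\qquad |g(t)-g(x)|\le M|t-x|^{\gamma}. \tag{2.1}$$
For $q=0$ both inequalities are the definition. For $q\ge1$ they follow from Lagrange's form of the remainder and from $|g'|\le M$.

Finally, (W2) and the Cauchy–Schwarz inequality give, for any bounded $f$,
$$\langle f,h\rangle^2\le A2^{-j}\sup_{I_{j,k}}f^2,\qquad h\in\{\phi_{j,k},\psi_{j,k}\}. \tag{2.2}$$

## 3. Nonparametric regression.

Let $n\ge j_0$ and $\lambda>0$. The raw series and its expectation are
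$$\hat g_n=m^{-1/2}\sum_{k=0}^{m-1}Y_k\phi_{n,k},\qquad \Pi_ng=m^{-1/2}\sum_{k=0}^{m-1}g(x_k)\phi_{n,k}.$$
The tapered estimator is
$$g_\lambda=S\hat g_n,\qquad S=P_{j_0}+\sum_{j=j_0}^{n-1}\frac{Q_j}{1+t_j},\qquad t_j=\lambda2^{2\delta j}. \tag{3.1}$$
The original definition also lists the level $j=n$, which contributes nothing because $\hat g_n\in V_n$. By (W1), $S$ is a contraction of $L^2([0,1])$ and $SP_n=S$.

All that we need to know about $g$ is in the next lemma.

**Lemma 3.1.** *Assume (W1)–(W4), let $g\in\mathcal F(\delta,M)$, and put $K=M^2A^{2\delta+1}$. Then*
$$\|Q_jg\|^2\le K2^{-2\delta j}\quad(j\ge j_0),\qquad \|P_ng-\Pi_ng\|^2\le K\big(m^{-2\gamma}+4Bm^{-1}\big). \tag{3.2}$$

Proof. Let $x=k2^{-j}$. By (W3), (2.1) and (2.2),
$$\langle g,\psi_{j,k}\rangle^2=\langle g-T_x,\psi_{j,k}\rangle^2\le K2^{-(2\delta+1)j}.$$
Summing over the $2^j$ values of $k$ gives the first bound.

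The coordinates of $P_ng-\Pi_ng$ in the basis $(\phi_{n,k})_k$ are $e_k=\langle g,\phi_{n,k}\rangle-m^{-1/2}g(x_k)$. If $\int\phi_{n,k}=m^{-1/2}$, then (2.1) and (2.2) give
$$e_k^2=\langle g-g(x_k),\phi_{n,k}\rangle^2\le Km^{-2\gamma-1}.$$
There are at most $B$ other indices. For these, (2.2) and $|g|\le M$ give $e_k^2\le M^2(\sqrt A+1)^2/m\le4K/m$. Summing over $k$ gives the second bound. ∎

We now come to the risk $R_{n,\delta}(\lambda)=\mathbb E\|g-g_\lambda\|^2$.

**Theorem 3.1.** *In model (1.1), assume (W1)–(W4) and $g\in\mathcal F(\delta,M)$, with $\delta>1/4$. For all $n\ge j_0$ and $\lambda>0$,*
$$R_{n,\delta}(\lambda)\le C\Big(2^{-2n\delta}+\lambda+2^{j_0-n}+2^{-n}\lambda^{-1/(2\delta)}\Big), \tag{3.3}$$
*where $C$ depends only on $\delta,M,\sigma,A,B$. In particular, if $\lambda\asymp m^{-2\delta/(2\delta+1)}$ and $2^{j_0}=\mathcal O(m^{1/(2\delta+1)})$, for instance if $j_0$ is fixed, then*
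$$R_{n,\delta}(\lambda)=\mathcal O\big(m^{-2\delta/(2\delta+1)}\big).$$

Proof of Theorem 3.1. The $t_j$ form a geometric progression with ratio $4^\delta$. Bound $t^a/(1+t)^2$ by $t^a$ when $t\le1$ and by $t^{a-2}$ when $t>1$. For $0<a<2$ this gives, whatever the value of $\lambda$,
$$\sum_j\frac{t_j^{\,a}}{(1+t_j)^2}\le c_a:=\frac1{1-4^{-\delta a}}+\frac1{1-4^{-\delta(2-a)}}. \tag{3.4}$$

Since $g-\mathbb Eg_\lambda=(g-Sg)+S(P_ng-\Pi_ng)$ and $S$ is a contraction,
$$R_{n,\delta}(\lambda)\le2\|g-Sg\|^2+2\|P_ng-\Pi_ng\|^2+\mathbb E\|g_\lambda-\mathbb Eg_\lambda\|^2. \tag{3.5}$$

For the first term, use (3.2), the identity $2^{-2\delta j}=\lambda/t_j$, and (3.4) with $a=1$:
$$\|g-Sg\|^2=\sum_{j=j_0}^{n-1}\frac{t_j^2\,\|Q_jg\|^2}{(1+t_j)^2}+\sum_{j\ge n}\|Q_jg\|^2\le Kc_1\big(\lambda+m^{-2\delta}\big).$$

For the second term, use (3.2) and the inequalities $m^{-2\gamma}\le m^{-2\delta}+m^{-1}$ and $m^{-1}\le2^{j_0-n}$:
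$$\|P_ng-\Pi_ng\|^2\le Km^{-2\delta}+K(1+4B)\,2^{j_0-n}.$$

For the third term, note that the errors are uncorrelated, so $\langle\hat g_n,h\rangle$ has variance $\sigma^2/m$ for every unit vector $h\in V_n$. Since $2^j=(t_j/\lambda)^{1/(2\delta)}$, we may apply (3.4) with $a=1/(2\delta)$, which is less than $2$ because $\delta>1/4$. This yields
$$\mathbb E\|g_\lambda-\mathbb Eg_\lambda\|^2=\frac{\sigma^2}m\Big(2^{j_0}+\sum_{j=j_0}^{n-1}\frac{2^j}{(1+t_j)^2}\Big)\le\frac{\sigma^2}m\Big(2^{j_0}+c_{1/(2\delta)}\,\lambda^{-1/(2\delta)}\Big). \tag{3.6}$$

Inserting the three bounds in (3.5) proves (3.3). For the stated $\lambda$ and $j_0$, each term of (3.3) is $\mathcal O(m^{-2\delta/(2\delta+1)})$. ∎

The bound (3.3) is (1.2) without its first term, so it implies (1.2) for every regularity $r$. The constants are explicit, and the rate holds for $\delta>1/4$ rather than only for $\delta>1/2$. The original statement also mentions a weight function, although its loss is unweighted. A bounded weight would only multiply $C$ by its supremum.

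The original statement writes the condition for the rate as $\lambda=\mathcal O(m^{-2\delta/(2\delta+1)})$, and discusses the choice of $j_0$ after the proof. This must be read as we have stated it. Indeed, $S$ has at least $\min(m,\lambda^{-1/(2\delta)})$ eigenvalues of size $1/2$ or more, because $t_j\le1$ whenever $2^j\le\lambda^{-1/(2\delta)}$. The equality in (3.6) therefore gives, for every $g$,
$$R_{n,\delta}(\lambda)\ge\sigma^2\max\Big\{2^{j_0-n},\ \tfrac14\min\big(1,\,m^{-1}\lambda^{-1/(2\delta)}\big)\Big\}.$$
When $\sigma>0$, both our lower bound on $\lambda$ and our upper bound on $j_0$ are thus necessary for the rate.

## 4. Complements and examples.

Antoniadis (1996) assumes that $g$ is Hölder, and also uses its norm in the Sobolev space $H^\delta=H^\delta([0,1])$. We have needed only the first assumption. The second would also suffice by itself in the range $\delta>1/2$, where elements of $H^\delta$ have point values and model (1.1) makes sense.

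**Proposition 4.1.** *If $\delta>1/2$, Theorem 3.1 remains true for continuous $g$ with $\|g\|_{H^\delta}\le M$ in place of $g\in\mathcal F(\delta,M)$.*

Proof. It is enough to obtain (3.2) with some $K=K(\delta,M,A)$. For an interval $I$, put
$$|u|_{1,I}^2=\int_I(u')^2,\qquad |u|_{s,I}^2=\iint_{I\times I}\frac{|u(x)-u(y)|^2}{|x-y|^{1+2s}}\,dx\,dy\quad(0<s<1),$$
and $|g|_{\delta,I}=|g^{(q)}|_{\alpha,I}$. At a given level, each point lies in at most $2A+1$ of the intervals $I_{j,k}$. Hence
$$\sum_k|g|^2_{s,I_{j,k}}\le(2A+1)\,|g|^2_{s,[0,1]}\le C(\delta,A)M^2,\qquad s\in\{\gamma,\delta\}. \tag{4.1}$$

If $u$ has mean zero on $I$ and $0<s\le1$, then
$$\int_Iu^2=\frac1{2|I|}\iint_{I\times I}|u(x)-u(y)|^2\,dx\,dy\le|I|^{2s}|u|_{s,I}^2. \tag{4.2}$$
Take $I=I_{j,k}$, and choose a polynomial $T$ of degree at most $q$ such that $(g-T)^{(i)}$ has mean zero on $I$ for $0\le i\le q$. Applying (4.2) $q$ times with $s=1$ and once with $s=\alpha$, we get
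$$\langle g,\psi_{j,k}\rangle^2\le\int_I(g-T)^2\le|I|^{2\delta}|g|^2_{\delta,I}.$$
With (4.1), this gives the first bound in (3.2).

For the second bound we use Sobolev's embedding $\sup_{[0,1]}|u|\le C(\gamma)(\|u\|+|u|_{\gamma,[0,1]})$, valid for continuous $u$ and $1/2<\gamma\le1$. Subtracting the mean, using (4.2) and rescaling gives
$$\sup_{t,x\in I}|g(t)-g(x)|^2\le C'(\gamma)\,|I|^{2\gamma-1}|g|_{\gamma,I}^2 .$$
By (2.2), it follows that $e_k^2\le C'(\gamma)(A/m)^{2\gamma}|g|^2_{\gamma,I_{n,k}}$ whenever $\int\phi_{n,k}=m^{-1/2}$, and these terms are summed by (4.1). The embedding also bounds $\sup|g|$, so the remaining indices are handled as in Lemma 3.1. ∎

In computations one often preconditions the data, by applying fixed matrices to a fixed number of observations at each end (Cohen, Daubechies and Vial (1993)). This changes $\hat g_n$ by a function whose expected squared norm is $\mathcal O((M^2+\sigma^2)/m)$. Since $S$ is a contraction, (3.3) also holds for the preconditioned estimator, with a constant that depends on those matrices.

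Finally, (W1)–(W4) require no smoothness of the basis and no moment condition on $\phi$ beyond $\int\phi=1$. Theorem 3.1 thus covers the Haar basis for $1/4<\delta\le1$, and the ordinary boundary corrected Daubechies bases with $N$ vanishing moments for $1/4<\delta\le N$.

## References.

Amato, U. and Vuza, D. T. (1997). Wavelet approximation of a function from samples affected by noise. *Rev. Roumaine Math. Pures Appl.* **42**. (Cited through Antoniadis (2007).)

Antoniadis, A. (1994). Smoothing noisy data with coiflets. *Statist. Sinica* **4**.

Antoniadis, A. (1996). Smoothing noisy data with tapered coiflets series. *Scand. J. Statist.* **23**, 313–330.

Antoniadis, A. (2007). Wavelet methods in statistics: some recent developments and their applications. *Statist. Surveys* **1**, 16–55.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1**, 54–81.

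Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

Delyon, B. and Juditsky, A. (1997). On the computation of wavelet coefficients. *J. Approx. Theory* **88**, 47–79.

DeVore, R. A. and Lucier, B. J. (1992). Fast wavelet techniques for near-optimal image processing. *IEEE Military Communications Conference Record*.

Donoho, D. L. and Johnstone, I. M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statist. Sinica* **9**, 1–32.

Ermakov, M. (2017). On one property of Tikhonov regularization algorithm. arXiv:1704.06998.

Hohage, T. and Weidling, F. (2017). Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods. *SIAM J. Numer. Anal.* **55**; arXiv:1603.05133.

Jansen, M. (2015). Non-equispaced B-spline wavelets. arXiv:1502.01533.

Johnstone, I. M. and Silverman, B. W. (2004). Boundary coiflets for wavelet shrinkage in function estimation. *J. Appl. Probab.* **41A**, 81–98.

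Johnstone, I. M. and Silverman, B. W. (2005). Empirical Bayes selection of wavelet thresholds. *Ann. Statist.* **33**, 1700–1752.

Meyer, Y. (1990). *Ondelettes et Opérateurs I*. Hermann, Paris.

Sweldens, W. and Piessens, R. (1994). Quadrature formulae and asymptotic error expansions for wavelet approximations of smooth functions. *SIAM J. Numer. Anal.* **31**, 1240–1264.
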